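\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mach}{\mathfrak{M}}
\newcommand{\onto}{\twoheadrightarrow}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\blank}{\mathsf{blank}}

\title{Whether a QCSP has a unique Q-core is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
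Two finite structures are equivalent if they satisfy the same positive Horn sentences, that is, if they define the same quantified constraint satisfaction problem (QCSP). A Q-core of a structure is a minimal equivalent substructure, not necessarily induced. Madelaine and Martin proved that it is unique up to isomorphism for Boolean structures, unary structures and structures with an isolated element, and conjectured that it always is. We refute this with a four-element structure, and then show that no algorithm recognises the equivalence classes on which uniqueness holds. Over one fixed signature of unary and binary relations, we compute from any Turing machine a structure whose class contains, up to isomorphism, exactly one Q-core if the machine runs forever, and infinitely many if it halts. On the positive side, a class with a member of size at most two contains exactly one Q-core, and a class with a disconnected member contains finitely many, which can all be computed.
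\end{abstract}

\section{Introduction}

A first-order sentence is \emph{positive Horn} (pH) if it is built from relational atoms with $\wedge$, $\exists$ and $\forall$. The model checking problem for these sentences over a fixed finite structure $\A$, the \emph{template}, is the quantified constraint satisfaction problem QCSP$(\A)$. Dropping $\forall$ gives the ordinary CSP, and adding $\vee$ gives the problem QCSP$_\vee$. In each of the three settings many templates define the same problem, and one would like to choose a canonical template among them.

For CSP the choice is the core~\cite{HN}, and for QCSP$_\vee$ it is the $U$-$X$-core~\cite{MM11}. Each is unique up to isomorphism and occurs inside every template of the same problem. For QCSP, Chen, Madelaine and Martin~\cite{CMM} characterised equivalence of templates by surjective homomorphisms from powers, and so proved it decidable. Madelaine and Martin~\cite{MM12} then defined a \emph{Q-core} of $\A$ as a minimal substructure with the same pH-theory. They showed that it need not be induced. They proved it unique for Boolean structures, for unary structures and for structures with an isolated element, and singled out disconnected structures as a difficult next case. Finally, they conjectured that the Q-core of every structure is unique up to isomorphism and occurs in each of its equivalent substructures, so that it could be found greedily. Q-cores are discussed again in~\cite{CMM}, and they explain many tractable cases in the classification of~\cite{MM13}. To our knowledge the conjecture has remained open.

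The conjecture is false, and four elements are enough to see it (Proposition~\ref{prop:small}). This leaves two natural hopes. One is that every QCSP has only finitely many Q-cores, so that their list can stand in for a single core. The other is that the well-behaved cases of~\cite{MM12} extend to an effective description of the QCSPs with just one. Our main result rules out both.

Write $\nu(\A)$ for the number of Q-cores, up to isomorphism, of the templates equivalent to $\A$. We fix a signature of unary and binary relations and compute from a Turing machine a template $\A$ with
\[
\nu(\A)=\begin{cases}1&\text{if the machine does not halt,}\\ \infty&\text{if it halts}\end{cases}
\]
(Theorem~\ref{thm:main}). It follows that the property $\nu(\A)=1$ is $\Pi^0_1$-complete. This is a statement about the whole equivalence class: the Q-cores inside one given structure can of course be listed by brute force. But it has consequences for single structures too. One structure can have a Q-core of constant size together with arbitrarily many, arbitrarily large ones (Corollary~\ref{cor:sizes}).

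We also prove two positive results. The first extends Boolean uniqueness to every structure that is equivalent to a Boolean one. The second treats disconnected structures. Table~\ref{tab:summary} gives the resulting picture.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Template $\A$ & $\nu(\A)$ & \\
\hline
at most two elements & always $1$ & Theorem~\ref{thm:boolean}\\
three elements & can exceed $1$ & Proposition~\ref{prop:small}\\
disconnected & finite and computable & Theorem~\ref{thm:disconnected}\\
arbitrary & $1$ versus $\infty$ is undecidable & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{The number of Q-cores in an equivalence class.}
\label{tab:summary}
\end{table}

Section~\ref{sec:basic} recalls containment and gives small counterexamples. Section~\ref{sec:classes} contains the positive results. Section~\ref{sec:general} encodes a combinatorial problem about coloured tables into templates, and Section~\ref{sec:deciding} derives the main theorem from this encoding.

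\section{Containment and Q-cores}
\label{sec:basic}

Structures are finite and non-empty, signatures are finite and relational, and pH-sentences do not use equality. As in~\cite{MM12}, a \emph{substructure} is obtained by deleting elements or tuples. Accordingly, an \emph{embedding} is an injective homomorphism. We write $\A\onto\B$ if there is a homomorphism from $\A$ to $\B$ that is surjective on elements. We write $\A\equiv\B$, and call the structures \emph{equivalent}, if they satisfy the same pH-sentences. Recall that a pH-sentence holds in a direct product exactly when it holds in every factor.

\begin{theorem}[\textbf{Containment}; {\cite[Theorem 3.4]{CMM}, \cite[Theorem 3]{MM12}}]
\label{thm:containment}
For structures $\A$ and $\B$ with at least two elements each, the following are equivalent.
\begin{enumerate}[(i)]
\item Every pH-sentence true in $\A$ is true in $\B$.
\item Every pH-sentence with prefix $\forall^{|B|}\exists^*$ true in $\A$ is true in $\B$.
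\item $\A^m\onto\B$ for some $m\geq1$.
\item $\A^m\onto\B$ for $m=|A|^{|B|}$.
\end{enumerate}
\end{theorem}

A structure is equivalent to a one-element structure exactly when each of its relations is empty or full. The one-element structure then embeds in every member of the class, and there is nothing more to say about such classes. We leave them aside in all proofs. Theorem~\ref{thm:containment} shows that equivalence is decidable. By restriction to the diagonal, it also gives homomorphisms in both directions between equivalent structures.

\begin{definition}
A structure is \emph{a Q-core} if it is not equivalent to any proper substructure. A \emph{Q-core of} $\A$ is a substructure of $\A$ that is equivalent to $\A$ and is a Q-core. We let $\nu(\A)\in\{1,2,\dots,\infty\}$ be the number of isomorphism types of Q-cores equivalent to $\A$.
\end{definition}

\begin{lemma}
\label{lem:nu}
\begin{enumerate}[(i)]
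\item If $\A$ embeds in every structure equivalent to it, then $\nu(\A)=1$.
\item Any finitely many Q-cores equivalent to $\A$ occur, up to isomorphism, as Q-cores of a single structure equivalent to $\A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), a Q-core equivalent to $\A$ contains a copy of $\A$ and so equals that copy. For (ii), take the product of the given Q-cores. It is equivalent to $\A$. Each factor embeds in it, by the identity on its own coordinate and arbitrary homomorphisms on the others.
\end{proof}

Thus $\nu(\A)=1$ says exactly that every template equivalent to $\A$ has a unique Q-core up to isomorphism. The conjecture of~\cite{MM12} amounts to the claim that $\nu$ is always $1$.

\begin{proposition}
\label{prop:small}
There is a disconnected four-element structure with two non-isomorphic Q-cores. Both are induced and have three elements, which is the least size in their class.
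\end{proposition}
\begin{proof}
Let $\D$ have domain $\{0,1,2,3\}$, a unary relation $P=\{0\}$, and a binary relation $E$ that is the graph of the map $e(x)=x\bmod 2$. Let $\A$ and $\B$ be induced by $\{0,1,2\}$ and $\{0,1,3\}$. Sending $3$ to $1$ gives $\D\onto\A$, and sending $2$ to $0$ gives $\D\onto\B$. The rule
\[
(x,y)\mapsto\begin{cases}e(x)&\text{if }y\in\{0,1\},\\ e(x)+2&\text{otherwise}\end{cases}
\]
gives both $\A^2\onto\D$ and $\B^2\onto\D$. Hence the three structures are equivalent.

Every structure in their class satisfies $\forall x\exists y\,(E(x,y)\wedge E(y,y))$ and $\exists x\,(P(x)\wedge E(x,x))$. It falsifies $\forall x\,E(x,x)$ and $\forall x\exists y\,(E(x,y)\wedge P(y))$. So it has a looped element in $P$ and an unlooped element. If these were its only elements, the second would have an edge to the first, and the last sentence would be true. Thus it has at least three elements. Deleting tuples from $\A$ or $\B$ falsifies one of the first two sentences, so both are Q-cores. The unlooped element has an edge into $P$ in $\A$ but not in $\B$.
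\end{proof}

\begin{example}
Uniqueness also fails for digraphs. Let $\Cy_n$ be the directed $n$-cycle and let $\D$ be the disjoint union $\Cy_1+\Cy_2+\Cy_3+\Cy_6$. It maps onto $\Cy_1+\Cy_2+\Cy_3$ and onto $\Cy_1+\Cy_6$. The square of either maps onto $\D$, since $\Cy_a\times\Cy_b$ consists of $\gcd(a,b)$ cycles of length $\mathrm{lcm}(a,b)$. An equivalent substructure of $\D$ must be a union of cycles that includes the loop. It must also have a vertex on no closed walk of length $2$ and a vertex on no closed walk of length $3$. So both digraphs are Q-cores of $\D$.
\end{example}

\section{Counting Q-cores over classes}
\label{sec:classes}

\subsection{The Boolean case}

\begin{theorem}
\label{thm:boolean}
If $|A|\leq2$, then $\nu(\A)=1$.
\end{theorem}
\begin{proof}
Let $A=\{0,1\}$, with $\A$ not equivalent to a one-element structure, and let $\B\equiv\A$. By Lemma~\ref{lem:nu} it suffices to embed $\A$ in $\B$. If $\A$ has no constant endomorphism, then any homomorphism from $\A$ to $\B$ is injective, because $\B$ maps back to $\A$.

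Otherwise we may suppose that the constant map to $1$ is an endomorphism. Take $f\colon\A^m\onto\B$ and $u\in A^m$ with $f(u)\neq f(1,\dots,1)$. The map $0\mapsto u$, $1\mapsto(1,\dots,1)$ is a homomorphism from $\A$ to $\A^m$, since each of its coordinates is the identity or the constant map to $1$. Its composite with $f$ is injective.
\end{proof}

By Proposition~\ref{prop:small}, the bound $2$ cannot be raised.

\subsection{Disconnected structures}

A structure is \emph{disconnected} if its domain splits into two non-empty parts such that no tuple meets both. Uniqueness can fail here, as we have seen, but a finite list survives. The selection step in the following proof is in the spirit of the sunflower lemma~\cite{ER}.

\begin{theorem}
\label{thm:disconnected}
There is a computable function $\beta$ such that every Q-core equivalent to a disconnected structure $\A$ has at most $\beta(|A|)$ elements. Hence, for disconnected $\A$, the number $\nu(\A)$ is finite and the Q-cores equivalent to $\A$ can be computed.
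\end{theorem}
\begin{proof}
Let $n=|A|$, let $\F=\A^{A^n}$ be the power whose elements are the functions $A^n\to A$, and let $k=|F|$. Let $\B\equiv\A$ be a Q-core, and let $H$ be the set of homomorphisms from $\F$ to $\B$.

Any $n$ elements of $\B$ lie in the image of a member of $H$. Indeed, let $u_1,\dots,u_n$ be preimages of them under some $f\colon\A^m\onto\B$. The map $z\mapsto\bigl(z(u_1[j],\dots,u_n[j])\bigr)_{j\leq m}$ is a homomorphism from $\F$ to $\A^m$ that sends the $i$th projection to $u_i$. Compose it with $f$.

\emph{Selecting representatives.} A \emph{pattern} consists of a partition of $F$ and an assignment of values in $B$ to some of its blocks. The other blocks are \emph{free}. A map $h\in H$ \emph{matches} the pattern if its kernel is the partition and it takes the assigned values. We maintain a list of patterns such that each pattern has a match and each $h\in H$ matches a pattern. Initially the list consists of the kernels of the members of $H$, with all blocks free.

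A round goes as follows. Let $l$ be the length of the list and let $Z$ be the set of all assigned values. For each pattern in turn, try to choose a match that sends all free blocks outside $Z$, and add its values to $Z$. Throughout, $|Z|\leq kl$. If the choice is impossible for some pattern, then each of its matches sends a free block into $Z$. In that case replace the pattern by all patterns that have a match and arise from it by assigning a value in $Z$ to one free block, and start a new round.

Let $l_i$ be the number of listed patterns with $i$ free blocks. The sum of the vector $(l_k,\dots,l_0)$ is initially at most $k^k$. Each failed round decreases the vector lexicographically and multiplies its sum by at most $k^2+1$. The sequences of vectors that obey these conditions form a finitely branching tree with no infinite branch. By K\"onig's lemma the tree is finite, and it can be computed from $k$. So some round succeeds, with $l$ bounded by a computable function of $k$. Let $h_1,\dots,h_l$ be the maps chosen in that round. A value of $h_i$ on a free block is taken by no other $h_j$.

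\emph{The substructure.} Let $\B'$ consist of the images under $h_1,\dots,h_l$ of the elements and tuples of $\F$. It has at most $kl$ elements, so it remains to prove $\B'\equiv\A$.

Choose $t\geq1$ with $2^t\geq l$. Since $\A$ is disconnected, $\A^t$ splits into $l$ non-empty parts with no tuple meeting two of them. Send $(z,u)$ to $h_i(z)$ when $u$ is in the $i$th part. This gives $\F\times\A^t\onto\B'$, so $\B'$ satisfies every pH-sentence true in $\A$.

Conversely, suppose that $h\in H$ matches the $i$th pattern. Define $g\colon B'\to B$ by $g(h_i(z))=h(z)$, and as the identity outside the image of $h_i$. This is well defined because $h$ and $h_i$ have the same kernel. It moves only values of $h_i$ on free blocks, so $g\circ h_j=h_j$ for $j\neq i$. Hence $g$ is a homomorphism from $\B'$ to $\B$ whose image includes that of $h$. Thus any $n$ elements of $\B$ lie in the image of a homomorphism from $\B'$; in particular $|B'|\geq2$. Every pH-sentence with prefix $\forall^n\exists^*$ true in $\B'$ is therefore true in $\B$, and so in $\A$. Theorem~\ref{thm:containment} completes the proof.
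\end{proof}

\section{The general case}
\label{sec:general}

We shall build a template with one special element, which can be merged with any one of eight others. An equivalent structure that contains no copy of the template has to perform such a merge at many places. These places are indexed by rows and columns, so the choices form a table with eight colours. The sentences that are false in the template then restrict the walks in this table. We begin by showing that such restrictions can express computations.

\subsection{Tables}

Fix the set of \emph{colours}
\[
\Gamma=\{\zero_1,\zero_2,\up_1,\up_2,\down_1,\down_2,\halt,\blank\}.
\]
A \emph{table} is a map $\lambda\colon X\times Y\to\Gamma$, where $X$ and $Y$ are disjoint, finite, non-empty sets of \emph{rows} and \emph{columns}. Rows and columns are both called \emph{lines}, and $X$ and $Y$ are the two \emph{sides}. A \emph{morphism} of tables sends rows to rows and columns to columns and preserves the colour of each crossing.

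A \emph{letter} is a subset of $\Gamma$. Within words, $\gamma$ stands for the letter $\{\gamma\}$ and $\neg\gamma$ for $\Gamma\setminus\{\gamma\}$. For a table $\lambda$ and a word $w$ we define a set of lines $Z(w)$, consisting of columns if $|w|$ is even and of rows if $|w|$ is odd. For the empty word it is $Y$. For a letter $S$, the set $Z(wS)$ consists of the lines that cross some line of $Z(w)$ in a colour from $S$. The word $w$ is \emph{covering} if $Z(w)$ is a whole side.

\begin{definition}
A table is a \emph{solution} of a set of words $L$ if the colour $\zero_1$ occurs in it and no word of $L$ is covering.
\end{definition}

We use two kinds of words. The word $w\,\neg\gamma$ fails to be covering exactly when some line crosses every line of $Z(w)$ in colour $\gamma$. The word $w\,\Gamma$ fails to be covering exactly when $Z(w)$ is empty.

A \emph{two-counter machine} $\mach$ is a finite directed graph of states whose edges are labelled by operations. It has an initial state, and an accepting and a rejecting state without outgoing edges. Every other state has either one outgoing edge, which increments a counter, or two, which respectively decrement a counter and test that same counter for zero. The run starts with both counters at zero and takes the decrementing edge exactly when the counter is positive. We assume, without loss of generality, that the machine empties both counters before it rejects.

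With $j=3-i$, we code the operations on counter $i$ by words of length two:
\[
\begin{array}{ll}
\text{increment:}&\{\up_i,\up_j\}\,\{\down_i,\up_j\},\\
\text{decrement:}&\{\down_i,\up_j\}\,\{\up_i,\up_j\},\\
\text{zero test:}&\{\zero_i,\up_j\}\,\{\zero_i,\up_j\}.
\end{array}
\]
Let $L_\mach$ consist of the following words.
\begin{enumerate}[(L1)]
\item $\zero_1\,\zero_1\,\neg\zero_2$.
\item $\zero_i\,(\up_i\,\down_i)^n\,\neg\up_i$ and $\zero_i\,(\up_i\,\down_i)^n\,\up_i\,\neg\down_i$, for $i\in\{1,2\}$ and $n\geq0$.
\item $\{\zero_1,\zero_2\}\,w\,\neg\halt$, whenever $w$ codes a path in the graph of $\mach$ from the initial to the rejecting state. The path need not respect the counters.
\item $\zero_1\,\halt\,\halt\,\zero_2\,\Gamma$.
\end{enumerate}
This is a regular language whose words have length at least two, and an automaton for it can be computed from $\mach$. The idea behind (L3) is that a false run is exposed by one counter alone. This is a familiar device; compare the undecidability of regular separability for one-counter automata~\cite{CL}.

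\begin{lemma}[\textbf{simulation}]
\label{lem:machine}
\begin{enumerate}[(i)]
\item If $\mach$ rejects, then $L_\mach$ has no solution.
\item If $\mach$ accepts, then for all sufficiently large $N$ there is a solution $\lambda_N$ of $L_\mach$ such that every morphism from a solution of $L_\mach$ to $\lambda_N$ has more than $N$ rows in its image.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda$ be any solution. Start from an occurrence of $\zero_1$, apply (L1), and then apply (L2) repeatedly. We find a column $y$, rows $x_{i,n}$ and columns $y_{i,n}$, not necessarily distinct, such that for $i\in\{1,2\}$ and all $n\geq0$
\begin{equation}
\label{eq:chain}
\lambda(x_{i,0},y)=\zero_i,\qquad \lambda(x_{i,n},y_{i,n})=\up_i,\qquad \lambda(x_{i,n+1},y_{i,n})=\down_i.
\end{equation}
If $w$ codes an initial part of the run that ends with counter values $n_1,n_2$, then induction on the length of that part gives
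\begin{equation}
\label{eq:run}
Z(\{\zero_1,\zero_2\}\,w)\supseteq\{x_{1,n_1},x_{2,n_2}\}.
\end{equation}

(i) If $\mach$ rejects, then (L3) and~\eqref{eq:run} give a column that crosses both $x_{1,0}$ and $x_{2,0}$ in colour $\halt$. So $y\in Z(\zero_1\,\halt\,\halt\,\zero_2)$, contrary to (L4).

(ii) Take $N$ so large that the counters never exceed $N-2$ in the accepting run. The table $\lambda_N$ has distinct rows $x_{i,n}$ and columns $y_{i,n}$ for $i\in\{1,2\}$ and $0\leq n\leq N$, and three more columns $y,y'_1,y'_2$. Its colours are those of~\eqref{eq:chain} wherever the indices are in range, together with
\[
\lambda_N(x_{i,N-1},y_{i,N})=\down_i,\qquad \lambda_N(x_{i,n},y'_i)=\halt\quad(0\leq n\leq N).
\]
All other crossings are $\blank$.

Condition (L1) is witnessed by $x_{2,0}$. Each row $x_{i,n}$ has exactly one crossing of colour $\up_i$, and each column $y_{i,n}$ has exactly one of colour $\down_i$. So in (L2) the set reached before the last letter is a single line, and it has the required crossing. For (L4), the set $Z(\zero_1\,\halt\,\halt)$ consists of the rows $x_{1,n}$, in which $\zero_2$ does not occur.

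For (L3), observe that~\eqref{eq:run} holds with equality in $\lambda_N$. A path to the rejecting state must leave the accepting run. Where it first does so, it either decrements a counter $i$ of value zero or takes the zero edge of a counter $i$ of positive value. In both cases the current row of counter $i$ has no colour from the next letter. Let $j=3-i$. The code of any operation leads from rows of counter $j$ only to rows of counter $j$: it passes through some $y_{j,n}$, or it is the zero test of $j$ and passes through $y$ back to $x_{j,0}$. So only rows of counter $j$ remain at the end of the path, and $y'_j$ crosses all of them in colour $\halt$. Hence $\lambda_N$ is a solution.

Finally, consider a morphism from any solution to $\lambda_N$. The colour $\zero_1$ occurs just once in $\lambda_N$. By the uniqueness of the $\up_1$ and $\down_1$ crossings, the first $N+1$ rows of the chain~\eqref{eq:chain} for $i=1$ must go to the distinct rows $x_{1,0},\dots,x_{1,N}$ of $\lambda_N$.
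\end{proof}

\subsection{Cells and arrays}

Let $\Theta$ consist of a unary symbol $T$ and two unary symbols $S^+,S^-$ for each letter $S$. Our fixed signature $\sigma$ has four binary symbols $E_1,E_2,I_1,I_2$, the symbols of $\Theta$, and further unary symbols $M$, $D_*$ and $D_\gamma$ for $\gamma\in\Gamma$. Elements satisfying $M$ are called \emph{marked}. For a colour $\gamma$, let $\tau(\gamma)\subseteq\Theta$ consist of all $S^+$ and $S^-$ with $\gamma\in S$, together with $T$ if $\gamma\neq\zero_1$. Note that $\tau(\gamma)$ is never empty.

A \emph{cell} is a structure over the unary symbols, of one of the three kinds below. Every cell contains a copy of $\Gamma$, its \emph{palette}. The palette element $\gamma$ satisfies $D_\gamma$, the predicates of $\tau(\gamma)$, possibly $M$, and nothing else. Every cell has a \emph{label}, which is a subset of $\Theta$.
\begin{itemize}
\item The \emph{rigid} cell with label $\Lambda$ has one more element $*$, which satisfies exactly $D_*$, $M$ and the predicates of $\Lambda$. Its palette element $\gamma$ is marked if and only if $\tau(\gamma)\subseteq\Lambda$.
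\item The \emph{soft} cell has an unmarked palette and one more element $a$, which satisfies only $M$. Its label is $\emptyset$.
\item The \emph{coloured} cell of colour $\gamma$ is just the palette, with $\gamma$ as its only marked element. Its label is $\tau(\gamma)$.
\end{itemize}
Every cell has a marked element, all unmarked elements lie in the palette, and the $\Theta$-predicates of a marked element belong to the label.

\begin{lemma}
\label{lem:cells}
\begin{enumerate}[(i)]
\item A rigid cell maps homomorphically to any rigid cell whose label includes its own. The soft cell maps to every cell, and onto every coloured cell.
\item A product of cells maps to any rigid cell whose label includes the intersection of their labels. If some factor is rigid, it maps onto that cell.
\item A product of cells maps onto the soft cell if their labels have empty intersection, some factor is rigid and some factor is coloured.
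\end{enumerate}
\end{lemma}
\begin{proof}
For (i), fix the palette, and send $*$ to $*$ or $a$ to a marked element.

For (ii), send an unmarked tuple to its first unmarked entry, which is a palette element. Send a marked tuple $(\gamma,\dots,\gamma)$ to $\gamma$; this is marked in the target because $\tau(\gamma)$ is included in all the labels. Any other marked tuple satisfies no $D_\gamma$, and its $\Theta$-predicates lie in all the labels, so we may send it to $*$. The image includes the palette. It also includes $*$ if some factor is rigid, since there is then a marked tuple with an entry $*$.

For (iii), use the same map with $a$ in place of $*$. No tuple $(\gamma,\dots,\gamma)$ is marked, since $\tau(\gamma)\neq\emptyset$. No tuple satisfies $D_*$, since some factor is coloured.
\end{proof}

An \emph{array} is a $\sigma$-structure given by a set of rows, a set of columns, and a cell at each crossing. Some of the lines are designated as \emph{fixed}. The domain is the disjoint union of the cells. The relation $E_1$ holds between elements of the same row, and $I_1$ holds between elements of distinct fixed rows. The relations $E_2$ and $I_2$ are defined likewise for columns.

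A power of an array is again divided into rows and columns, namely the tuples of rows and the tuples of columns. At each crossing there is a product of cells. We shall use the following observation. Suppose that two arrays have the same fixed lines. Let $h$ send the rows and columns of a power of the first to rows and columns of the second, taking each tuple of fixed lines to its first entry. Then any homomorphisms from the products at the crossings $(u,v)$ to the cells at $(h(u),h(v))$ combine into a homomorphism of $\sigma$-structures.

For the rest of this section, let $L$ be a regular language whose words have length at least two. Fix a complete deterministic automaton for $L$, with states $Q$, initial state $q_0$, transition function $\delta$ and accepting states $Q_{\mathrm{acc}}$. Let $C=2^Q\cup\{\bot\}$, and let $\Theta^-$ be the set of all symbols $S^-$.

\begin{definition}[\textbf{the template}]
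The array $\A_L$ has a copy of $C\cup\{r\}$ as its rows and another as its columns. The lines in $C$ are fixed. The cell at $(r,r)$ is soft. All other cells are rigid, with the following labels, where $p,p'\subseteq Q$:
\begin{align*}
\Lambda(p,p')&=\{T\}\cup\Theta^-\cup\{S^+: q_0\in p',\ \delta(p,S)\subseteq p',\ \delta(p',S)\subseteq p\},\\
\Lambda(p,\bot)=\Lambda(\bot,p)&=\{T\}\cup\Theta^-,\\
\Lambda(p,r)=\Lambda(r,p)&=\{T\}\cup\{S^-:\delta(p,S)\cap Q_{\mathrm{acc}}=\emptyset\},\\
\Lambda(\bot,\bot)=\Lambda(\bot,r)=\Lambda(r,\bot)&=\{T\}.
\end{align*}
\end{definition}

For all $c,c'\in C$, both $\Lambda(r,c')$ and $\Lambda(c,r)$ are included in $\Lambda(c,c')$. Lemma~\ref{lem:cells}(i) therefore gives the following property.
\begin{itemize}
\item[($\dagger$)] For every row $x$ and column $y$ of $\A_L$, some endomorphism of $\A_L$ sends each fixed line into itself, the row $r$ into $x$, and the column $r$ into $y$.
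\end{itemize}

\subsection{From a solution to a structure}

Given a table $\lambda\colon X\times Y\to\Gamma$, let $\B_\lambda$ be the array with rows $C\sqcup X$ and columns $C\sqcup Y$ in which the lines in $C$ are fixed. The cell at $(x,y)\in X\times Y$ is the coloured cell of colour $\lambda(x,y)$. All other cells are as in $\A_L$, with each line of $X\cup Y$ playing the role of $r$.

\begin{lemma}
\label{lem:forward}
The structure $\A_L$ does not embed in $\B_\lambda$. If $\lambda$ is a solution of $L$, then $\B_\lambda\equiv\A_L$.
\end{lemma}
\begin{proof}
An embedding would send rows into rows and columns into columns. It would be injective on lines, because each cell has exactly one element satisfying a given $D_\gamma$. By $I_1$ and $I_2$ it would permute the fixed lines on each side. So it would send the nine elements of the soft cell into a coloured cell, which has only eight.

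To obtain $\A_L^m\onto\B_\lambda$, send a line $(u_1,\dots,u_m)$ to $u_1$ if $u_1\in C$. For large $m$ we can send the rows with $u_1=r$ onto $X$ and the columns with $u_1=r$ onto $Y$. At each crossing, project onto the first factor. If that factor is soft, continue onto the required coloured cell by Lemma~\ref{lem:cells}(i).

Now let $\lambda$ be a solution, and enumerate $X\times Y$ as $(x_1,y_1),\dots,(x_s,y_s)$. We show that $\B_\lambda^{s+1}\onto\A_L$. Consider the row and the column
\[
g=(x_1,\dots,x_s,\bot),\qquad g'=(y_1,\dots,y_s,\bot).
\]
Put $h(g)=r$ and $h(g')=r$. For any other line $u=(u_1,\dots,u_{s+1})$, let $h(u)$ be the first fixed line among $u_1,\dots,u_s$ if there is one. If there is none, put
\[
h(u)=\{\delta(q_0,w): w\text{ is a word with }u_1,\dots,u_s\in Z(w)\}\subseteq Q.
\]

At the crossing $(g,g')$, the last factor is rigid with label $\{T\}$. Some other factor has colour $\zero_1$, and its label omits $T$. By Lemma~\ref{lem:cells}(iii), this product maps onto the soft cell.

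Let $(u,v)$ be any other crossing. We claim that a symbol lying in the labels of all its factors lies in $\Lambda(h(u),h(v))$. This is clear for $T$.

Suppose that the symbol is $S^+$. It occurs only in labels of coloured cells and of cells between two subsets of $Q$. So $u\neq g$, $v\neq g'$, and $u$ and $v$ have their fixed entries in the same positions. If there is such a position $j\leq s$, then for the first one $(h(u),h(v))=(u_j,v_j)$, and we are done. Otherwise $\lambda(u_j,v_j)\in S$ for all $j\leq s$. Then $u_1,\dots,u_s\in Z(w)$ implies $v_1,\dots,v_s\in Z(wS)$, and the same holds with $u$ and $v$ exchanged. Also $q_0\in h(v)$, by the empty word. These are the three conditions for $S^+\in\Lambda(h(u),h(v))$.

Suppose that the symbol is $S^-$. It can be missing from the target label only if $h(u)=h(v)=\bot$, or $v=g'$, or $u=g$.
\begin{itemize}
\item If $h(u)=h(v)=\bot$, take the first position in which $u$ or $v$ has a fixed entry. There one entry is $\bot$, and the other is $\bot$ or is not fixed. That factor has label $\{T\}$, so this case does not occur.
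\item Let $v=g'$, so that $u\neq g$. If $h(u)$ was defined as a fixed entry $u_j$ with $j\leq s$, then the $j$th factor has label $\Lambda(h(u),r)$, and we are done. Otherwise $\lambda(u_j,y_j)\in S$ for all $j\leq s$. The $y_j$ exhaust $Y$, so whenever $u_1,\dots,u_s\in Z(w)$ the word $wS$ is covering. As $\lambda$ is a solution, $wS\notin L$. Hence $\delta(h(u),S)\cap Q_{\mathrm{acc}}=\emptyset$, as required.
\item The case $u=g$ is symmetric, since the $x_j$ exhaust $X$.
\end{itemize}

The claim and Lemma~\ref{lem:cells}(ii) give homomorphisms at all remaining crossings. Each rigid cell of $\A_L$ is the target of a crossing in which one line is $(c,\dots,c)$ for some $c\in C$. All factors there are rigid, so we can map onto that cell. The combined homomorphism is thus surjective, and Theorem~\ref{thm:containment} gives $\B_\lambda\equiv\A_L$.
\end{proof}

\subsection{From a structure to a solution}

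A structure equivalent to $\A_L$ need not be an array. We therefore look for the table in a power of $\A_L$ that maps onto it.

\begin{lemma}
\label{lem:backward}
Let $\B\equiv\A_L$, and suppose that $\A_L$ does not embed in $\B$. Then $L$ has a solution $\lambda$. If moreover $\B$ is a substructure of $\B_\mu$ for a table $\mu$, then $\lambda$ can be chosen with a morphism to $\mu$.
\end{lemma}
\begin{proof}
Take $f\colon\A_L^m\onto\B$. Since $\B$ maps to $\A_L$, the relations $I_1,I_2$ are irreflexive in $\B$, and the predicates $D_*$ and $D_\gamma$ ($\gamma\in\Gamma$) are pairwise disjoint in $\B$.

For a line $u$ of $\A_L^m$, let $[u]\subseteq B$ be the image of its elements under $f$. For $c\in C$, write $\bar c$ for the line $(c,\dots,c)$. Call $u$ \emph{fresh} if $[u]$ is disjoint from $[\bar c]$ for every fixed line $c$ on the same side. Let $X$ and $Y$ be the sets of fresh rows and fresh columns.

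Let $x\approx_i y$ abbreviate $\exists z\,(E_i(x,z)\wedge E_i(z,y))$. In $\A_L$ this defines $E_i$. In $\B$, if $u,u'$ are rows and $[u]$ meets $[u']$, then $\approx_1$ holds between every element of $[u]$ and every element of $[u']$. The same is true of columns and $\approx_2$.

\emph{The colours.} Let $u\in X$ and $v\in Y$. Applying ($\dagger$) in each coordinate gives a homomorphism $e\colon\A_L\to\A_L^m$ that sends each fixed line $c$ into $\bar c$, the row $r$ into $u$, and the column $r$ into $v$. By hypothesis, $f\circ e$ is not injective.

It separates elements of distinct fixed rows, by $I_1$. It separates the row $r$ from every fixed row, since $u$ is fresh. The same holds for columns. Within a cell it separates any two elements that satisfy different $D$-predicates. So it must identify $a$ with a palette element $\gamma$ of the soft cell. Put $\lambda(u,v)=\gamma$, and let $z(u,v)$ be the common image. Then
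\begin{equation}
\label{eq:z}
z(u,v)\in[u]\cap[v],\quad\text{and $z(u,v)$ satisfies $M$, $D_{\lambda(u,v)}$ and all of $\tau(\lambda(u,v))$.}
\end{equation}

\emph{The colour $\zero_1$ occurs.} Consider
\[
\chi(x,y):=\exists z\,\bigl(z\approx_1x\wedge z\approx_2y\wedge M(z)\wedge T(z)\bigr).
\]
In $\A_L$ the formula $\chi(a,a)$ is false. So the pH-sentence $\forall x\forall y\,\chi$ is false in $\B$, say at $(b,b')$. Choose a row $u$ with $b\in[u]$ and a column $v$ with $b'\in[v]$. Suppose that $[u]$ meets $[\bar c]$ for a fixed row $c$. All factors at $(\bar c,v)$ are rigid, and the image of the tuple $(*,\dots,*)$ there witnesses $\chi(b,b')$, a contradiction. So $u$ is fresh, and by symmetry so is $v$. In particular $X$ and $Y$ are non-empty. As $z(u,v)$ does not witness $\chi(b,b')$, we have $T\notin\tau(\lambda(u,v))$. That is, $\lambda(u,v)=\zero_1$.

\emph{No word of $L$ is covering.} Let $w=S_1\cdots S_k\in L$, so that $k\geq2$. Put $\iota(j)=1$ for odd $j$ and $\iota(j)=2$ for even $j$, and define
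\begin{align*}
\psi(x):=\exists z_1\dots\exists z_k\,\Bigl(&\bigwedge_{j<k}\bigl(M(z_j)\wedge S_j^+(z_j)\wedge E_{\iota(j)}(z_j,z_{j+1})\bigr)\\
&\wedge M(z_k)\wedge S_k^-(z_k)\wedge z_k\approx_{\iota(k)}x\Bigr).
\end{align*}
Suppose that $\psi(a)$ holds in $\A_L$. The witnesses determine lines $\ell_0,\dots,\ell_k$ on alternating sides, where $\ell_0$ is a column, $\ell_k=r$, and $z_j$ lies at the crossing of $\ell_{j-1}$ and $\ell_j$. For $j<k$ the label of that crossing contains $S_j^+$. Hence $\ell_0,\dots,\ell_{k-1}$ are subsets of $Q$, with $q_0\in\ell_0$ and $\delta(\ell_{j-1},S_j)\subseteq\ell_j$ for $j<k$. So $\delta(\ell_{k-1},S_k)$ contains the accepting state $\delta(q_0,w)$. But the label of the last crossing contains $S_k^-$, which forbids this.

Thus $\forall x\,\psi$ is false in $\A_L$, and so $\psi(b)$ fails for some $b\in B$. Choose a line $u$ with $b\in[u]$, taking a row if $k$ is odd and a column if $k$ is even.

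Suppose that $[u]$ meets $[\bar c]$ for a fixed line $c$ on the same side. The label $\Lambda(Q,Q)$ is all of $\Theta$, and the label where $c$ crosses the line $Q$ includes $\Theta^-$. Take for $z_1,\dots,z_{k-1}$ the image of $(*,\dots,*)$ at $(\bar Q,\bar Q)$, and for $z_k$ the image of $(*,\dots,*)$ at the crossing of $\bar c$ with $\bar Q$. These elements witness $\psi(b)$, a contradiction. So $u$ is a line of the table $\lambda$.

If $u$ were in $Z(w)$, there would be fresh lines $\ell_0,\dots,\ell_k=u$, starting with a column, such that $\ell_{j-1}$ crosses $\ell_j$ in a colour from $S_j$. The elements~\eqref{eq:z} of these crossings would again witness $\psi(b)$. So $w$ is not covering, and $\lambda$ is a solution.

\emph{The morphism.} Suppose that $\B$ is a substructure of $\B_\mu$. Then $f$ sends each line $u$ into a line $\hat f(u)$ of $\B_\mu$ on the same side. By $I_1$, the map $\hat f$ takes the rows $\bar c$ bijectively to the fixed rows. If $\hat f(u)=\hat f(\bar c)$ for a row $u$, then for any column $v$ and colour $\gamma$ the tuples $(\gamma,\dots,\gamma)$ at $(u,v)$ and at $(\bar c,v)$ have the same image, so $u$ is not fresh. Hence $\hat f$ sends fresh rows to rows of $\mu$, and likewise for columns. By~\eqref{eq:z}, the coloured cell at $(\hat f(u),\hat f(v))$ has a marked element satisfying $D_{\lambda(u,v)}$ for all $u\in X$ and $v\in Y$. Its colour is therefore $\lambda(u,v)$.
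\end{proof}

\section{Deciding uniqueness}
\label{sec:deciding}

Turing machines are run on the empty input, and may accept, reject or run forever. By Minsky's theorem~\cite{Minsky}, one can compute from a Turing machine a two-counter machine with the same outcome. Lemma~\ref{lem:machine} says nothing about machines that run forever. We get round this by a standard use of Kleene's recursion theorem~\cite{Rogers}, as in the passage from semi-conservative to conservative reductions for the classical decision problem~\cite{BGG}.

\begin{theorem}[\textbf{one or infinitely many}]
\label{thm:main}
There is a fixed finite signature $\sigma$ of unary and binary symbols, and an algorithm that computes from a Turing machine $\mathfrak P$ a $\sigma$-structure $\A$, such that:
\begin{enumerate}[(i)]
\item if $\mathfrak P$ does not halt, then $\A$ embeds in every structure equivalent to it, and $\nu(\A)=1$;
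\item if $\mathfrak P$ halts, then there are arbitrarily large Q-cores equivalent to $\A$, and $\nu(\A)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The covering words of a given table form a regular language, by the subset construction. So it is decidable whether the table is a solution of a given regular language, and we can search for solutions.

By the recursion theorem, we can compute from $\mathfrak P$ a Turing machine that behaves as follows. It computes its own translation $\mach$ into a two-counter machine. It then interleaves a simulation of $\mathfrak P$ with a search for a solution of $L_\mach$. It accepts if $\mathfrak P$ halts first, and rejects if a solution is found first. We take $L=L_\mach$ and output $\A=\A_L$.

The machine $\mach$ does not reject: if it did, $L$ would have a solution, contrary to Lemma~\ref{lem:machine}(i).

Suppose that $\mathfrak P$ does not halt. Then $L$ has no solution, since otherwise the search would find one and $\mach$ would reject. By Lemma~\ref{lem:backward}, $\A$ embeds in every equivalent structure. By Lemma~\ref{lem:nu}, $\nu(\A)=1$.

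Suppose that $\mathfrak P$ halts. Then $\mach$ accepts. For large $N$, take the solution $\lambda_N$ of Lemma~\ref{lem:machine}(ii), and let $\B$ be a Q-core of $\B_{\lambda_N}$. By Lemma~\ref{lem:forward}, $\B\equiv\A$ and $\A$ does not embed in $\B$. The proof of Lemma~\ref{lem:backward} gives a solution of $L$ and a morphism $\hat f$ from it to $\lambda_N$. Every row in the image of $\hat f$ meets $B$, since $\hat f(u)$ includes $[u]$. There are more than $N$ such rows, so $|B|>N$.
\end{proof}

\begin{corollary}
\label{cor:undecidable}
For $\sigma$-structures $\A$, the property $\nu(\A)=1$ is $\Pi^0_1$-complete and the property $\nu(\A)<\infty$ is undecidable. There is no computable function $\beta$ such that every $\sigma$-structure $\A$ with $\nu(\A)>1$ is equivalent to two non-isomorphic Q-cores of size at most $\beta(|A|)$.
\end{corollary}
\begin{proof}
Equivalence is decidable, and hence so is being a Q-core. The condition $\nu(\A)>1$ is therefore recursively enumerable. Theorem~\ref{thm:main} gives both hardness statements. A function $\beta$ as described would make $\nu(\A)>1$ decidable.
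\end{proof}

\begin{corollary}
\label{cor:sizes}
There is a constant $k$ such that, for every $N$, some $\sigma$-structure has a Q-core with $k$ elements and also $N$ pairwise non-isomorphic Q-cores with more than $N$ elements each.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to a fixed halting machine, and let $k$ be the size of one Q-core in the resulting class. Choose $N$ further Q-cores in the class, of distinct sizes above $N$, and apply Lemma~\ref{lem:nu}(ii).
\end{proof}

So a procedure that keeps passing to an arbitrary equivalent proper substructure has no guarantee on the size of its output in terms of the smallest Q-core of its input.

\section{Conclusion}

Although equivalence of QCSP templates is decidable, an equivalence class can have infinitely many minimal members, and no algorithm tells whether it has just one. Uniqueness does hold throughout every class with a Boolean member, and finiteness throughout every class with a disconnected member.

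Several questions remain. Our signature is fixed but large, and we have not shown that Theorem~\ref{thm:main} holds for graphs or digraphs. We do not know the least size of a template with $\nu=\infty$, or whether a single three-element structure can contain two non-isomorphic Q-cores of itself. Finally, the proof of Theorem~\ref{thm:disconnected} gives only a computable bound, and it would be interesting to know how large the Q-cores equivalent to a disconnected structure can really be.

\end{document}
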